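# A short convergence proof for the biased stochastic three-term conjugate gradient algorithm with bandwidth-based step size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Yuan, Lu and Wei recently stated that their stochastic three-term conjugate gradient algorithm (SCGBW) converges linearly on $\lambda$-gradient dominated functions, with factor $\rho=2\lambda/(\eta_{\min}(m+1))$. We give a short, self-contained proof based on one observation: the search direction stays within a fixed angle of the negative gradient estimate. The printed statement differs from what its proof uses in three places, and we show that each difference makes it false if read literally. Under the conventions of that proof, we obtain the same factor $\rho$ on the whole parameter range, with no restriction on the conjugate gradient parameters. For the algorithm exactly as printed, we prove linear convergence with a different factor.

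**Keywords:** machine learning; stochastic conjugate gradient; SARAH algorithm; bandwidth-based step size; gradient dominance; linear convergence

## 1. Introduction

Many learning tasks lead to the empirical risk minimization problem

$$\min_{\omega\in\mathbb R^d}\ \phi(\omega)=\frac1N\sum_{i=1}^N\phi_i(\omega),\qquad N\ge2,\tag{1.1}$$

where the losses $\phi_i$ are smooth, possibly non-convex, and include any smooth regularizer. The SCGBW algorithm of Wang, Yuan, Lu and Wei [1] treats (1.1) by combining the SARAH gradient estimator [2], a three-term conjugate gradient (CG) direction and a truncated step size. Their main result [1, Theorem 3.2] is the estimate

$$\mathbb E\|\nabla\phi(\omega_t)\|^2\le\rho^t\,\mathbb E\|\nabla\phi(\omega_0)\|^2,\qquad \rho=\frac{2\lambda}{\eta_{\min}(m+1)}.\tag{1.2}$$

Here $\omega_t$ is the $t$th outer iterate, $m$ is the inner loop size, and $\lambda$ is the gradient dominance constant.

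The proof in [1] relies on three conventions that differ from the printed algorithm and statement.

- Every step size lies in $[\eta_{\min},\eta_{\max}]$. The printed step size rule lets the steps fall below the declared $\eta_{\min}$.
- The batch size satisfies inequality (3.3) below. The printed condition (3.4) implies it when the Lipschitz constant $L$ is at least $1$, but not in general.
- The expected squared gradient at the output equals its average over the inner loop, as for a uniformly chosen inner iterate. The printed algorithm returns the last iterate.

We prove (1.2) under these conventions. Section 4 shows that it is false if any one of them is replaced by its printed counterpart.

### 1.1. Related works

- **Conjugate gradient algorithms.** Zhang, Zhou and Li [3] introduced a three-term Polak–Ribière–Polyak direction whose correction is orthogonal to the gradient. They bounded each direction by the preceding one through the Lipschitz condition. Similar estimates appear in the analyses without line search of Sun and Zhang [4] and Dai [5]. Lemma 3.1 adapts this idea.
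- **Recursive gradient estimators.** The closest earlier result is due to Nguyen et al. [6], who proved (1.2) for SARAH with a constant step size, a random output and no CG terms. Lemma 3.2 is their variance estimate, written for arbitrary steps. Summing a descent inequality and absorbing the variance is also their method. See [7] for the SARAH form of Theorem 3.1, and Li [8] and Fareed and Lodhi [9] for concise expositions of such arguments.
- **Stochastic conjugate gradient algorithms.** The direction in [1] comes from Ouyang et al. [10]. Wang and Peng [11] analyzed other CG variants of SARAH, using a Wolfe line search and an assumed bound on the conjugate parameter. They noted that earlier analyses had omitted positive terms involving the directions. The same difficulty occurs in [1]: its Lemma 3.5 discards such a term, and its Lemma 3.3 measures a step by the gradient estimate instead of the direction. We know of no other convergence proof for SCGBW.
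- **Adaptive step size strategies.** SCGBW truncates a Barzilai–Borwein step [12] to a band of the kind studied by Wang and Yuan [13]. Only the endpoints of the band enter our analysis.

### 1.2. Our contributions

1) We derive (1.2) from two short lemmas and one summation, in place of the five lemmas of [1]. No result of [1] is used. The new ingredients are an explicit angle bound and a summation that absorbs the CG terms without loss in the constants.

2) The proof covers all CG parameters $\mu_1,\mu_2\ge0$ and any rule for choosing the steps within their bounds. Its batch condition is weaker than (3.3).

3) As a supplement, we show that the last iterate attains the same factor $\rho$ in function value, and that the printed algorithm converges linearly.

### 1.3. Work plan

Section 2 describes the algorithm. The proof of (1.2) is contained in Sections 3.1 and 3.2, and Section 3.3 treats the last iterate. Section 4 gives the counterexamples.

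## 2. Motivation

We denote the iterates of an inner loop by $x_j$ (they are $\tilde\omega_j$ in [1]), so that $x_{j+1}=x_j+\eta_jD_j$. Put $g_j=\nabla\phi(x_j)$.

### 2.1. The gradient estimator

Let $H_j$ be a uniformly random subset of $\{1,\dots,N\}$ of size $h_1$, independent of everything generated before it. The SARAH estimator is

$$\zeta_0=g_0,\qquad \zeta_j=\zeta_{j-1}+Y_j,\qquad Y_j=\frac1{h_1}\sum_{i\in H_j}\big(\nabla\phi_i(x_j)-\nabla\phi_i(x_{j-1})\big).\tag{2.1}$$

Its error is $e_j=\zeta_j-g_j$.

### 2.2. The three-term direction

The direction is $D_j=-\zeta_j+R_j$, where $R_0=0$ and

$$R_j=\frac{\langle\zeta_j,Y_j^m\rangle D_{j-1}-\langle\zeta_j,D_{j-1}\rangle Y_j^m}{\mu_1\|Y_j^m\|\|D_{j-1}\|+\mu_2\|Y_j^m\|\|\zeta_j\|+\|\zeta_{j-1}\|^2},\qquad Y_j^m=Y_j+\tau_j(x_j-x_{j-1}).\tag{2.2}$$

In [1] the scalar $\tau_j$ is computed from function values and gradient estimates. Here it may be arbitrary. If $\zeta_{j-1}=0$, the loop has stopped moving and we set $R_j=0$.

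Two features of the numerator in (2.2) drive the proof. It is orthogonal to $\zeta_j$, and it does not change when a multiple of $D_{j-1}$ is added to $Y_j^m$.

### 2.3. The bandwidth-based step size

The first step is a constant $\eta_0=\eta$. For $j\ge1$, the printed rule truncates a Barzilai–Borwein step to the *decaying band* $[b/j,B/j]$, where $0<b\le B$. The analysis in [1] uses the *constant band* $[b,B]$, with $\eta_{\min}=b$ and $\eta_{\max}=B$. We allow any positive step $\eta_j$ chosen before $H_{j+1}$ is drawn, which includes both rules.

### 2.4. The algorithm

**Algorithm 1 (SCGBW).** Given $\omega_0$, $m\ge1$, $1\le h_1\le N$ and $\mu_1,\mu_2\ge0$, repeat the following for $t=1,2,\dots$

1. Set $x_0=\omega_{t-1}$.
2. For $j=0,\dots,m$, compute $\zeta_j$ and $D_j$ by (2.1) and (2.2), choose $\eta_j$, and set $x_{j+1}=x_j+\eta_jD_j$.
3. Set $\omega_t=x_J$. For the *random output*, $J$ is drawn independently and uniformly from $\{0,\dots,m\}$. For the *last-iterate output*, $J=m$.

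## 3. Global convergence analysis

### 3.1. Assumptions

**Assumption I.** Each $\nabla\phi_i$ is $L$-Lipschitz, with $L>0$. Consequently,

$$\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{3.1}$$

**Assumption II** (gradient dominance [14]). The function $\phi$ has a minimum value $\phi_*$, and there is $\lambda>0$ with $\phi(x)-\phi_*\le\lambda\|\nabla\phi(x)\|^2$ for all $x$.

**Assumption III** (batch condition). All steps satisfy $0<\eta_j\le\eta_{\max}$, and

$$2m\theta a^2+2a\le1,\qquad\text{where}\quad a=L\eta_{\max},\quad\theta=\frac{N-h_1}{h_1(N-1)}.\tag{3.2}$$

Since $\eta_{\min}\le\eta_{\max}$, condition (3.2) follows from

$$2m\theta L^2\eta_{\max}^3+2L\eta_{\max}^2\le\eta_{\min},\tag{3.3}$$

which is the inequality used in the proof of [1, Theorem 3.1]. The condition printed in the theorems of [1] rearranges to

$$2mL\eta_{\max}^3\,\frac{LN-h_1}{N-1}+2L\eta_{\max}^2\le\eta_{\min}.\tag{3.4}$$

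For $L\ge1$ it implies (3.3), because then $LN-h_1\ge L(N-h_1)/h_1$.

By (3.2) there is an angle $\alpha\in(0,\pi/4]$ with $\sin2\alpha=2a$. Put $s=\sin\alpha$, $c=\cos\alpha$ and $\kappa=c-s\ge0$. Then

$$a=sc,\qquad 2m\theta a^2\le1-2a=\kappa^2.\tag{3.5}$$

### 3.2. Convergence analysis

In statements about one inner loop, expectations are conditional on the history up to its starting point $x_0$. The first lemma says that the angle between $D_j$ and $-\zeta_j$ is at most $\alpha$.

**Lemma 3.1.** *Under Assumptions I and III,*

$$\langle R_j,\zeta_j\rangle=0,\qquad\|\zeta_j\|\ge c\|D_j\|,\qquad\|R_j\|\le s\|D_j\|.$$

*Proof.* Orthogonality is immediate from (2.2). Hence $\|D_j\|^2=\|\zeta_j\|^2+\|R_j\|^2$, and both inequalities follow from $\|R_j\|\le(s/c)\|\zeta_j\|$. We prove this by induction. It is trivial if $j=0$ or $\zeta_{j-1}=0$.

Otherwise, let $y$ be the component of $Y_j$ orthogonal to $D_{j-1}$. Then $\|y\|\le\|Y_j\|\le a\|D_{j-1}\|$. Since $Y_j^m-y$ is a multiple of $D_{j-1}$, we may replace $Y_j^m$ by $y$ in the numerator of (2.2). The squared norm of that numerator is therefore

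$$\langle\zeta_j,y\rangle^2\|D_{j-1}\|^2+\langle\zeta_j,D_{j-1}\rangle^2\|y\|^2\le\|\zeta_j\|^2\|y\|^2\|D_{j-1}\|^2,$$

by Bessel's inequality. The denominator is at least $\|\zeta_{j-1}\|^2\ge c^2\|D_{j-1}\|^2>0$. Thus $\|R_j\|\le(a/c^2)\|\zeta_j\|=(s/c)\|\zeta_j\|$. □

In particular $\|\zeta_j\|\le(1+s)\|\zeta_{j-1}\|$, so all expectations within an inner loop are finite.

**Lemma 3.2.** *Under Assumption I,*

$$\mathbb E\|e_j\|^2\le\theta L^2\sum_{k<j}\mathbb E\|x_{k+1}-x_k\|^2.$$

*Proof.* Condition on the history before $H_j$ is drawn. Let $v_i$ be the vectors $\nabla\phi_i(x_j)-\nabla\phi_i(x_{j-1})$ with their mean subtracted. Then $\sigma^2:=\frac1N\sum_i\|v_i\|^2\le L^2\|x_j-x_{j-1}\|^2$.

Since $\sum_iv_i=0$, the average of $\langle v_i,v_l\rangle$ over pairs $i\ne l$ is $-\sigma^2/(N-1)$. So the increment $e_j-e_{j-1}=\frac1{h_1}\sum_{i\in H_j}v_i$ has conditional mean zero and conditional second moment

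$$\frac{\sigma^2}{h_1}\Big(1-\frac{h_1-1}{N-1}\Big)=\theta\sigma^2.$$

Hence $\mathbb E\|e_j\|^2\le\mathbb E\|e_{j-1}\|^2+\theta L^2\,\mathbb E\|x_j-x_{j-1}\|^2$. The claim follows because $e_0=0$. □

**Theorem 3.1.** *Under Assumptions I and III,*

$$\sum_{j=0}^m\mathbb E\big[\eta_j\|g_j\|^2\big]\le2\big(\phi(x_0)-\mathbb E\phi(x_{m+1})\big).$$

*Proof.* Put $d_j=\mathbb E[\eta_j\|D_j\|^2]$, $\varepsilon_j=\mathbb E[\eta_j\|e_j\|^2]$ and $S=\sum_{j=0}^md_j$. By (3.1),

$$2\big(\phi(x_{j+1})-\phi(x_j)\big)\le\eta_j\big(2\langle g_j,D_j\rangle+a\|D_j\|^2\big).\tag{3.6}$$

Substituting $g_j=\zeta_j-e_j$ and $D_j=R_j-\zeta_j$ and using Lemma 3.1, we get

$$\|g_j\|^2+2\langle g_j,D_j\rangle=\|e_j\|^2-2\langle e_j,R_j\rangle-\|\zeta_j\|^2\le\|e_j\|^2+2s\|e_j\|\|D_j\|-c^2\|D_j\|^2.$$

Insert this into (3.6) and take expectations. The Cauchy–Schwarz inequality and $c^2-a=c\kappa$ give

$$2\,\mathbb E\big[\phi(x_{j+1})-\phi(x_j)\big]+\mathbb E\big[\eta_j\|g_j\|^2\big]\le T_j:=\varepsilon_j+2s\sqrt{\varepsilon_jd_j}-c\kappa d_j.\tag{3.7}$$

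It remains to show that $\sum_jT_j\le0$. By Lemma 3.2 and (3.5), we have $\varepsilon_0=0$ and $m\varepsilon_j\le\frac{\kappa^2}2\sum_{k<j}d_k$. Therefore

$$\sum_{j=1}^m\varepsilon_j\le\frac{\kappa^2S}2,\qquad\Big(\sum_{j=1}^m\sqrt{\varepsilon_jd_j}\Big)^2\le m\sum_{j=1}^m\varepsilon_jd_j\le\frac{\kappa^2}2\sum_{0\le k<j\le m}d_kd_j\le\Big(\frac{\kappa S}2\Big)^2.\tag{3.8}$$

It follows that

$$\sum_{j=0}^mT_j\le\Big(\frac{\kappa^2}2+s\kappa-c\kappa\Big)S=-\frac{\kappa^2S}2\le0.\qquad\square$$

**Theorem 3.2.** *Let Assumptions I–III hold, and let every step satisfy $\eta_j\ge\eta_{\min}>0$. Then Algorithm 1 with the random output satisfies*

$$\mathbb E\|\nabla\phi(\omega_t)\|^2\le\rho^t\,\mathbb E\|\nabla\phi(\omega_0)\|^2,\qquad\rho=\frac{2\lambda}{\eta_{\min}(m+1)}.$$

*In particular, the convergence is linear when $\rho<1$.*

*Proof.* Condition on the history up to $x_0=\omega_{t-1}$. By Theorem 3.1 and Assumption II,

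$$\mathbb E\|\nabla\phi(\omega_t)\|^2=\frac1{m+1}\sum_{j=0}^m\mathbb E\|g_j\|^2\le\frac{2(\phi(x_0)-\phi_*)}{\eta_{\min}(m+1)}\le\rho\|\nabla\phi(\omega_{t-1})\|^2.$$

Take total expectations and iterate. □

### 3.3. The last iterate

The next result is not needed for Theorem 3.2. Its part (i) covers the algorithm as printed in [1], with the decaying band and $\eta_{\max}=\max\{\eta,B\}$.

**Theorem 3.3.** *Let Assumptions I–III hold, and use the last-iterate output. Then*

$$\mathbb E[\phi(\omega_t)-\phi_*]\le r^t\,\mathbb E[\phi(\omega_0)-\phi_*],\qquad\mathbb E\|\nabla\phi(\omega_t)\|^2\le2L\lambda\,r^t\,\mathbb E\|\nabla\phi(\omega_0)\|^2$$

*in each of the following cases:*

*(i) $r=1-\eta/(2\lambda)$, where $\eta$ is the first step of every inner loop;*

*(ii) $r=\rho$, provided that $\eta_j\ge\eta_{\min}>0$ for all steps and $\rho<1$.*

*Proof.* Taking $y=x-\nabla\phi(x)/L$ in (3.1) gives $\|\nabla\phi(x)\|^2\le2L(\phi(x)-\phi_*)$. With Assumption II, this reduces the second estimate to the first. It also gives $2L\lambda\ge1$, apart from the trivial case of constant $\phi$. Put $\Delta_j=\mathbb E\phi(x_j)-\phi_*$. It suffices to prove $\Delta_m\le r\Delta_0$.

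(i) Condition (3.2) and the proof of Theorem 3.1 remain valid with $m-1\ge0$ in place of $m$. Keeping only the term $j=0$ gives $2(\Delta_0-\Delta_m)\ge\eta\|g_0\|^2\ge\eta\Delta_0/\lambda$.

(ii) Insert $\langle g_j,D_j\rangle=-\|\zeta_j\|^2-\langle e_j,D_j\rangle$ into (3.6), take expectations and sum. By Lemma 3.1 and (3.8),

$$2\Delta_0\ge(2c^2-\kappa-a)S\ge(1-a)S,$$

where we used $2c^2-1=\kappa(c+s)\ge\kappa$. Put $u=S/(2m)$, so that $\varepsilon_j\le\kappa^2u$. Then

$$T_j\le\kappa^2u+s\kappa(u+d_j)-c\kappa d_j\le c\kappa u\le(1-a)u\le\Delta_0/m.$$

Let $q=\eta_{\min}/(2\lambda)$, and note that $q\le a\le\frac12$. By (3.7) and Assumption II, $\Delta_{j+1}\le(1-q)\Delta_j+\Delta_0/(2m)$. Hence

$$\Delta_m\le\frac{\frac12+A}{mq}\,\Delta_0,\qquad A=\Big(mq-\frac12\Big)(1-q)^m.$$

Since $\rho=1/((m+1)q)<1$, we have $m\ge2$ and $mq>\frac12$. For $m=2$, the arithmetic–geometric mean inequality gives $A\le\frac18$. For $m\ge3$, we have $A\le(mq-\frac12)\exp(-mq)\le\exp(-\frac32)<\frac14$. In both cases $\frac12+A\le\frac m{m+1}$, so $\Delta_m\le\rho\Delta_0$. □

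## 4. Examples

The following examples show that each of the three conventions in Section 1 is needed for (1.2). Throughout, $d=1$, all $\phi_i$ equal a twice continuously differentiable function $\phi$, and $h_1=N$. Then $\zeta_j=\phi'(x_j)$ and $R_j=0$, so the inner loop is gradient descent.

### 4.1. Influence of the decaying band

Let $\phi(x)=x^2/2$, $L=1$, $\lambda=\frac12$ and $\eta=b=B=\frac14$. With the declared values $\eta_{\min}=b$ and $\eta_{\max}=B$, both (3.3) and (3.4) hold.

The decaying band forces $\eta_j=1/(4j)$ for $j\ge1$. Using $(1-\frac1{4j})^4\ge1-\frac1j$ for $j\ge2$, we obtain

$$x_j^2\ge(3/4)^4m^{-1/2}x_0^2\qquad(0\le j\le m+1).$$

For $m=256$ this factor is $81/4096$, which exceeds $\rho=4/257$. So (1.2) fails for $x_0\neq0$, whichever inner iterate is returned.

Replacing $b$ by the valid lower bound $\eta_{\min}=\min\{\eta,b/m\}$ restores (1.2). However, $2L\lambda\ge1$ and $Lb\le\frac12$ then force $\rho\ge1$. For the decaying band, linear convergence comes from Theorem 3.3(i).

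### 4.2. Influence of the batch condition

Let $\phi(x)=x^2/4$, $L=\frac12$ and $\lambda=1$, and let all steps equal $\eta_{\min}=\eta_{\max}=4$. The printed condition (3.4) reads $-32mN/(N-1)+16\le4$, which holds, and $\rho=1/(2m+2)<1$. But $x_{j+1}=-x_j$, so the gradient norm never decreases.

### 4.3. Influence of the output rule

Fix $M>0$. Choose a $C^1$ function $\psi\ge0$, supported in some interval $[-K,K]$, with $\psi(0)=M$ and $|\psi'|\le\frac12$. For a large integer $n$, let

$$\phi(x)=\frac{x^2}{2n}+\int_{-\infty}^{x-n}\psi(z)\,dz.$$

Then $|\phi''|\le1$ and $\phi_*=\phi(0)=0$. The integral is bounded and vanishes for $x\le n-K$. So for large $n$ we have $\phi(x)\le x^2/n\le n\phi'(x)^2$ for all $x$, and we may take $L=1$ and $\lambda=n$. Let all steps equal $\frac12$ and let $m=4n$. Then (3.3) and (3.4) hold, and $\rho=4n/(4n+1)<1$.

The map $x\mapsto x-\phi'(x)/2$ is an increasing bijection of $\mathbb R$ fixing $0$, so we can choose $x_0>0$ with $x_m=n$. The iterates $x_0,\dots,x_m$ then decrease by at least $\frac12$ at each step. Hence at most $2K+1$ of them satisfy $\psi(x_j-n)\ne0$. Unrolling $x_{j+1}=(1-\frac1{2n})x_j-\frac12\psi(x_j-n)$ gives

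$$n=\Big(1-\frac1{2n}\Big)^{4n}x_0+O(1)\qquad(n\to\infty).$$

Thus $\phi'(x_0)\to\exp(2)$, while $\phi'(x_m)=1+M$. Since $M$ is arbitrary, (1.2) fails for the last iterate at $t=1$, even if its right side is multiplied by an absolute constant. A problem-dependent prefactor, such as $2L\lambda$ in Theorem 3.3, is therefore necessary.

## 5. Conclusions

The three-term direction of SCGBW makes an angle of at most $\frac12\arcsin(2L\eta_{\max})$ with the negative SARAH estimate. This fact lets the standard SARAH summation absorb the CG terms, and it yields the factor $\rho$ of [1] for all $\mu_1,\mu_2\ge0$.

The literal statement of [1, Theorem 3.2] is false, and Theorem 3.2 above establishes it under the conventions that its proof uses. The last iterate has the same rate up to a prefactor. With the printed decaying band, the expected function gap still contracts by the factor $1-\eta/(2\lambda)$.
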